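# On the Completeness of do-calculus with Pseudo-inversion for Universal Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal identifiability problem (uID) asks whether a causal effect is determined by a causal graph and an arbitrary list of marginal observational and interventional distributions. Kivva, Novik and Kiyavash recently proved that do-calculus is not complete for uID. Citing the Abel–Ruffini theorem, they also cautioned that an identifiable effect might have no usable formula. We prove that, for finite-valued variables, a formula always exists and do-calculus lacks a single operation: the pseudo-inverse $a^+$, equal to $1/a$ for $a\neq0$ and to $0$ for $a=0$. With this operation, do-calculus is **complete** for every graph, every list of inputs and every target, conditional or not. The proof rests on a necessary and sufficient criterion for uID in which probability tables are replaced by arbitrary complex arrays. The criterion also implies that identifiable effects are Hölder continuous in the inputs. Finally, we show that the Abel–Ruffini obstruction does appear once conditional distributions are allowed as inputs: some identifiable effects then have **no formula in radicals**.

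## 1 Introduction

Causal conclusions must often be assembled from studies that intervene on different variables and record different variables. Identification theory asks when such data determine a causal effect, and by what formula.

For studies that record every observed variable, the do-calculus of Pearl (1995) answers both questions. This was shown for one observational distribution by Shpitser and Pearl (2006) and Huang and Valtorta (2006), building on Tian and Pearl (2003). It was extended to several experiments (gID) by Lee et al. (2019) and Kivva et al. (2022), and to conditional targets (c-gID) by Kivva et al. (2023). Less is known when each study records only some variables. Tikka et al. (2021) search over do-calculus derivations. Lee and Bareinboim (2020) give a sufficient graphical criterion, and Lee and Shpitser (2020) prove completeness when the inputs are ancestral marginals. Lee and Bareinboim (2021) add sufficient criteria based on matrix equations and pseudo-inverses.

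Kivva, Novik and Kiyavash (2026) named the general problem uID, formalized completeness, and proved that do-calculus is incomplete for it. Derivations yield rational functions that are defined at every positive model (see also Tikka, 2026), and their example admits no such function. This leaves open what must be added to the calculus.

General principles give little reason for optimism. They guarantee only that an identification formula is algebraic (García-Puente et al., 2010). The equations linking the data to a model may have several conjugate solutions, of which only one consists of probabilities. The effect could then be a root of an unsolvable quintic. Root extraction is indeed used in identification with proxies, under extra rank assumptions (Kuroki and Pearl, 2014).

In this work we show that uID never requires it. For given domain sizes, every identifiable effect has the form
$$\sum_k a_k(\mathbf p)\,b_k(\mathbf p)^+,$$
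where $\mathbf p$ lists the input probabilities and $a_k,b_k$ are integer polynomials. Two equations for $a^+$, added to do-calculus, give a complete system of inference (Theorem 2). The main step is Theorem 1, a criterion for uID that involves neither positivity nor normalization. It says that an ambiguity among complex solutions can always be turned into an ambiguity between two positive causal models on larger domains. We then prove that identifiable effects are continuous in the data (Theorem 3), and that the restriction to unconditional inputs is necessary (Theorem 4). To our knowledge, Theorems 1 and 2 are the first necessary and sufficient criterion and the first completeness theorem for unrestricted uID.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal G$ be a DAG on $\mathbf V=\mathbf N\cup\mathbf U$, where $\mathbf N$ is observed and the latent variables $\mathbf U$ have no parents. This includes semi-Markovian graphs. We write $\mathit{Pa}(\mathbf S)$ for the parents of vertices of $\mathbf S$ and $\mathcal G[\mathbf S]$ for the induced subgraph. Sets of ancestors include latent vertices, and each vertex is its own ancestor.

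A *model* $\mathcal M$ gives each $V\in\mathbf V$ a finite domain and a *mechanism* $\theta_V=P(v\mid do(\mathbf v_{\mathit{Pa}(V)}))$. The class $\mathbb M(\mathcal G)$ consists of the models, of all domain sizes, with $P(\mathbf n)>0$ for every $\mathbf n$. A model is *strictly positive* if all entries of all its mechanisms are positive.

For $\mathbf H,\mathbf S\subseteq\mathbf V$, the truncated factorization gives
$$Q_{\mathbf H}[\mathbf S]:=P\big(\mathbf v_{\mathbf S\setminus\mathbf H}\mid do(\mathbf v_{\mathbf V\setminus\mathbf S})\big)=\sum_{\mathbf v_{\mathbf S\cap\mathbf H}}\ \prod_{V\in\mathbf S}\theta_V .\tag{1}$$
We think of $\mathbf H$ as the unrecorded variables. The *$\mathbf H$-components* of $\mathbf S$ are the connected components of $\mathcal G[\mathbf S]$ when only the edges with tail in $\mathbf H$ are kept and directions are ignored. Each summed variable occurs in the mechanisms of one component only, so
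$$Q_{\mathbf H}[\mathbf S]=\prod_{\mathbf S'\text{ an }\mathbf H\text{-component of }\mathbf S}Q_{\mathbf H}[\mathbf S'].\tag{2}$$

The next lemma restates the two reductions of Tian and Pearl (2003). All lemmas are proved in the Appendix.

**Lemma 1.** *Suppose $Q_{\mathbf H}[\mathbf S]$ is positive everywhere. Let $\mathbf S'$ be an ancestral set of $\mathcal G[\mathbf S]$ or an $\mathbf H$-component of $\mathbf S$. Then $Q_{\mathbf H}[\mathbf S']$ is positive, and a fixed formula computes it from $Q_{\mathbf H}[\mathbf S]$ by sums, products and quotients.*

### 2.2 Universal identifiability problem

**Definition 1** (after Kivva et al., 2026). A *query* $\mathcal Q$ consists of $\mathcal G$ and inputs $P(\mathbf A_i\mid do(\mathbf B_i),\mathbf C_i)$ for $0\le i\le m$, where $\mathbf A_i,\mathbf B_i,\mathbf C_i\subseteq\mathbf N$ are disjoint. Let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf N$ be disjoint. The *target* $P(\mathbf y\mid do(\mathbf x),\mathbf z)$ is *identifiable* from $\mathcal Q$ if any two models in $\mathbb M(\mathcal G)$ with the same domains for $\mathbf N$ and the same inputs agree on it at every realization. We call $\mathcal Q$ a *uID query* if all $\mathbf C_i$ are empty.

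The original uID problem has $\mathbf Z=\emptyset$. We write $\mathbf p^{\mathcal M}$ for the vector of all entries of all inputs. As usual, identifiability is nonparametric: it must hold for all domain sizes.

### 2.3 The extended calculus

The *do-inference rules* of Kivva et al. (2026) are the three rules of do-calculus together with the complement, marginalization, chain and conditioning rules, applied to subsets of $\mathbf V$. We use them in both directions, along with ordinary arithmetic. By this we mean the laws of commutative rings with rational constants, and the laws of fractions whose denominators are built from probabilities by sums, products and quotients. This arithmetic is somewhat more permissive than theirs. Their incompleteness proof still applies to it, because such denominators do not vanish on the strictly positive models that they use.

We add the operation $a\mapsto a^+$ and one rule, the scalar form of the Penrose equations.

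**PI. Pseudo-inversion.** For every expression $a$,
$$a\,a^+a=a,\qquad a^+a\,a^+=a^+ .$$

**Definition 2.** A target is *$do^+$-identifiable* from $\mathcal Q$ if, for all finite domains of $\mathbf V$ and every realization, finitely many steps of do-inference, arithmetic and PI transform it into an expression in the entries of the inputs.

Sums are written out in these derivations, so a derivation may depend on the domain sizes.

## 3 uID is a problem over the complex numbers

Throughout this section $\mathcal Q$ is a uID query.

### 3.1 Target components and their pieces

Put
$$\mathbf H_i=\mathbf V\setminus(\mathbf A_i\cup\mathbf B_i),\qquad \mathbf H_*=\mathbf V\setminus(\mathbf X\cup\mathbf Y\cup\mathbf Z),$$
and abbreviate $Q_i=Q_{\mathbf H_i}$ and $Q_*=Q_{\mathbf H_*}$. Input $i$ is $Q_i[\mathbf V\setminus\mathbf B_i]$.

Let $\mathbf D$ be the set of ancestors of $\mathbf Y\cup\mathbf Z$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. Summing out the other vertices and using (2) gives
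$$P(\mathbf y,\mathbf z\mid do(\mathbf x))=\prod_{\mathbf T\text{ an }\mathbf H_*\text{-component of }\mathbf D}Q_*[\mathbf T].\tag{3}$$
In each such $\mathbf T$, every vertex of $\mathbf T\cap\mathbf H_*$ has a child in $\mathbf T$. Also, every parent of $\mathbf T$ that lies in $\mathbf H_*$ belongs to $\mathbf T$.

Call $\mathbf T$ a *target component* if $\mathbf T\cup\mathit{Pa}(\mathbf T)$ meets $\mathbf Y$. The other factors of (3) do not depend on $\mathbf y$. Hence, with products over target components,
$$P(\mathbf y\mid do(\mathbf x),\mathbf z)=\frac{\prod_{\mathbf T}Q_*[\mathbf T]}{\sum_{\mathbf y}\prod_{\mathbf T}Q_*[\mathbf T]}.\tag{4}$$

Fix a target component $\mathbf T$, and call its $\mathbf H_i$-components *$i$-cells*. An $i$-cell $\mathbf R$ is *admissible* if
$$\mathbf R\cap\mathbf B_i=\emptyset\qquad\text{and}\qquad(\mathbf R\cup\mathit{Pa}(\mathbf R))\cap\mathbf H_i\subseteq\mathbf T\cap\mathbf H_* .\tag{5}$$
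A parent of $\mathbf R$ in $\mathbf T\cap\mathbf H_i$ lies in the same cell, so an admissible cell satisfies
$$\mathit{Pa}(\mathbf R)\cap\mathbf H_i\subseteq\mathbf R.\tag{6}$$
We sort the admissible cells using the classical identification loop.

> **Algorithm 1: the pieces of $\mathbf T$.** For each $i$ and each admissible $i$-cell $\mathbf R$:
>
> 1. Set $\mathbf S\leftarrow\mathbf V\setminus\mathbf B_i$.
> 2. Replace $\mathbf S$ by the set of ancestors of $\mathbf R$ in $\mathcal G[\mathbf S]$.
> 3. Replace $\mathbf S$ by its $\mathbf H_i$-component containing $\mathbf R$.
> 4. Repeat steps 2 and 3 until neither changes $\mathbf S$.
> 5. If $\mathbf S=\mathbf R$, declare $(i,\mathbf R)$ a **piece**. Otherwise declare it **blocked**.

The algorithm runs in polynomial time. For each piece, Lemma 1 computes $Q_i[\mathbf R]$ from input $i$.

### 3.2 The criterion

**Definition 3.** A *weighting* $\phi$ of $\mathbf T$ consists of finite domains for $\mathbf T\cup\mathit{Pa}(\mathbf T)$ and arbitrary complex functions $\phi_V(v,\mathbf v_{\mathit{Pa}(V)})$ for $V\in\mathbf T$. For $\mathbf S\subseteq\mathbf T$, we define $Q^\phi_{\mathbf H}[\mathbf S]$ by the sum in (1), with $\phi_V$ in place of $\theta_V$.

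Signed versions of Bayesian networks have been used to bound achievable correlations (Becsi and Hoban, 2026). For identification, the following relaxation is exact.

**Theorem 1.** *The target is identifiable from a uID query if and only if, for every target component $\mathbf T$ and all weightings $\phi,\psi$ of $\mathbf T$ with the same domains,*
$$Q_i^\phi[\mathbf R]=Q_i^\psi[\mathbf R]\ \text{ for all pieces }(i,\mathbf R)\quad\Longrightarrow\quad Q_*^\phi[\mathbf T]=Q_*^\psi[\mathbf T].\tag{7}$$
*If (7) fails, two strictly positive models with the same domains witness non-identifiability.*

**Example.** Kivva et al. (2026) consider $W\leftarrow X\leftarrow U\to Z\to T$ with inputs $P(X,Z)$, $P(X,T)$, $P(Z,W)$ and target $P(W,T)$. The whole graph is one target component. Its pieces have vertex sets $\{U,X,Z\}$, $\{U,X,Z,T\}$ and $\{U,X,Z,W\}$. Condition (7) says that a matrix $C$ and the vectors $C\mathbf a$ and $\mathbf b^{\top}C$ determine $\mathbf b^{\top}C\mathbf a$. Their argument for this works over $\mathbb C$.

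For the proof we build models from layers. A *layer* $L$ consists of:

- a finite domain for each $V\in\mathbf V$;
- a strictly positive mechanism $\beta^L_V$ for each $V\in\mathbf V$;
- a complex function $g^L_V(v,\mathbf v_{\mathit{Pa}(V)})$ for each $V\in\mathbf T$.

Domains will be specified by giving coordinates to vertices. A vertex with no coordinates has a one-point domain.

A *pattern* is a map $\sigma:\mathbf V\to\{0,1,-1\}$ that vanishes outside $\mathbf T$. It selects $\beta^L_V$, $g^L_V$ or $\overline{g^L_V}$ according as $\sigma(V)$ is $0$, $1$ or $-1$. Let $\Gamma^L_i(\sigma)$ and $\Gamma^L_*(\sigma)$ be the sums (1) for $Q_i[\mathbf V\setminus\mathbf B_i]$ and $Q_*[\mathbf T]$, evaluated with the selected functions.

The next lemma hides a blocked cell from an input while keeping it visible in the target. Its proof adapts the parity idea behind the hedges of Shpitser and Pearl (2006).

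**Lemma 2.** *For each blocked $(i,\mathbf R)$ there is a layer $L$, with all $g^L_V$ real, such that:*

1. *$\Gamma_i^L(\sigma)$ is identically zero whenever $\sigma$ is nonzero on all of $\mathbf R$;*
2. *$\Gamma_*^L(\sigma)$ is positive everywhere whenever $\sigma$ is nonzero on all of $\mathbf T$.*

*Proof of Theorem 1.* Suppose (7) holds, and take two models in $\mathbb M(\mathcal G)$ with equal inputs. Give their latent variables common domains by adding values of probability zero. Their mechanisms are weightings, and these agree on the pieces by Lemma 1. By (7) and (4), the targets agree.

Conversely, suppose that $\phi$ and $\psi$ agree on the pieces of $\mathbf T$, but that
$$\Delta=Q^\phi_*[\mathbf T]-Q^\psi_*[\mathbf T]$$
is not identically zero. We construct a model $\mathcal M_\phi$, and define $\mathcal M_\psi$ in the same way.

**Step 1: the layers.** We use three kinds.

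- The *weight layer* has the domains of $\phi$, uniform mechanisms $\beta_V$, and $g_V=\phi_V$.
- There is one *mask layer*, given by Lemma 2, for each blocked pair.
- The *phase layer* is defined as follows.

A *link* is an edge of $\mathcal G$ with head in $\mathbf T$, or an extra half-edge leaving a vertex of $\mathbf T\setminus\mathbf H_*$. There is one half-edge for each such vertex. Each link $e$ carries a cube root of unity $\omega_e$, which is a coordinate of its tail. In the phase layer the mechanisms $\beta_V$ are uniform, and
$$g_V=\prod_{\text{links }e\text{ leaving }V}\omega_e\ \prod_{\text{links }e\text{ entering }V}\omega_e^{-1}.$$
At least one link leaves each vertex of $\mathbf T$, so $\sum_v g_V=0$ in this layer.

**Step 2: the model.** Let the domain of $V$ be the product of its domains in all layers. Set $\theta_V=\prod_L\beta_V^L$ for $V\notin\mathbf T$, and
$$\theta_V=\prod_L\beta^L_V+\varepsilon\prod_Lg^L_V+\varepsilon\prod_L\overline{g^L_V}\qquad\text{for }V\in\mathbf T.$$
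These functions are real. They sum to one over $v$, since the phase layer makes the last two terms sum to zero. Choose $\varepsilon>0$ small enough that they are positive for both $\phi$ and $\psi$.

Write $|\sigma|$ for the size of the support of $\sigma$. Expanding the products gives
$$Q_i[\mathbf V\setminus\mathbf B_i]=\sum_{\sigma:\ \sigma|_{\mathbf B_i}=0}\varepsilon^{|\sigma|}\prod_L\Gamma_i^L(\sigma),\qquad Q_*[\mathbf T]=\sum_\sigma\varepsilon^{|\sigma|}\prod_L\Gamma^L_*(\sigma).\tag{8}$$
In the phase layer, the product of the selected functions is a positive constant times
$$\prod_e\omega_e^{\,\sigma(\mathrm{tail}\,e)-\sigma(\mathrm{head}\,e)},$$
where $\sigma(\mathrm{head}\,e)=0$ for a half-edge. The exponents lie between $-2$ and $2$. Summing over $\omega_e$ therefore gives zero unless its exponent is zero. So a pattern contributes to (8) only if
$$\sigma(\mathrm{tail}\,e)=\sigma(\mathrm{head}\,e)\quad\text{for every link whose tail is summed over.}\tag{9}$$

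**Step 3: the inputs agree.** Let $\sigma$ contribute to input $i$. By (9), it is constant on each $i$-cell $\mathbf R$. If $\mathbf R$ is not admissible, one of three cases occurs, and each forces this constant to be zero.

- $\mathbf R$ meets $\mathbf B_i$, where $\sigma$ vanishes.
- $\mathbf R$ has a parent in $\mathbf H_i\setminus\mathbf T$. Apply (9) to the edge from that parent.
- $\mathbf R$ contains a vertex of $\mathbf H_i\setminus\mathbf H_*$. Apply (9) to its half-edge.

If $(i,\mathbf R)$ is blocked, the constant is zero by Lemma 2(1). Thus $\sigma$ is nonzero only on pieces.

By (6), the summed variables occurring in different pieces are disjoint. The weight layer therefore contributes a constant times
$$\prod_{\mathbf R:\ \sigma|_{\mathbf R}=1}Q_i^\phi[\mathbf R]\ \prod_{\mathbf R:\ \sigma|_{\mathbf R}=-1}\overline{Q_i^\phi[\mathbf R]}.$$
This is unchanged when $\psi$ replaces $\phi$. No other layer depends on the weighting, so the two models have the same inputs.

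**Step 4: the targets differ.** The set $\mathbf T$ is a single $\mathbf H_*$-component. By (9), only the three patterns that are constant on $\mathbf T$ contribute to $Q_*[\mathbf T]$. The zero pattern contributes equally in both models.

For the pattern equal to $1$ on $\mathbf T$, the weight layer gives $Q_*^\phi[\mathbf T]$. The mask layers give positive functions, by Lemma 2(2). The phase layer gives a positive multiple of
$$\chi=\prod_{\text{half-edges }e}\omega_e\ \prod_{e\text{ entering }\mathbf T\text{ from outside}}\omega_e^{-1}.$$
The pattern $-1$ contributes the complex conjugate.

The remaining factors of (3) involve only the mechanisms $\beta^L_V$. They are positive, equal in the two models, and independent of the phases. Hence
$$P^{\mathcal M_\phi}(\mathbf y,\mathbf z\mid do(\mathbf x))-P^{\mathcal M_\psi}(\mathbf y,\mathbf z\mid do(\mathbf x))=\mu\,\mathrm{Re}(\chi\Delta),\tag{10}$$
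where $\mu$ is a positive function that does not depend on the phases.

Some vertex of $\mathbf Y$ lies in $\mathbf T\cup\mathit{Pa}(\mathbf T)$. It has a coordinate $\omega$ that occurs in $\chi$ with exponent $\pm1$. Summing (10) over $\omega$ gives zero, so the models agree on $P(\mathbf z\mid do(\mathbf x))$. At a point where $\Delta\ne0$, the right side of (10) is nonzero for at least one of the three values of $\omega$. The models therefore disagree on $P(\mathbf y\mid do(\mathbf x),\mathbf z)$. ∎

**Remark.** One-point domains already give a graphical test. If the target is identifiable, the indicator vector of $\mathbf T$ lies in the lattice $\Lambda\subseteq\mathbb Z^{\mathbf T}$ generated by the indicators of its pieces. Otherwise some character of $\mathbb Z^{\mathbf T}/\Lambda$ is nontrivial on it. The values of that character on the unit vectors form a weighting $\phi$ which violates (7) with $\psi\equiv1$.

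In gID and c-gID every $\mathbf H_i$ equals $\mathbf U$, so the cells do not depend on $i$. The test then requires each cell to be a piece for some $i$, which is also sufficient by (2). This recovers completeness for those problems.

## 4 Main Result: do-calculus with pseudo-inversion is complete for uID

### 4.1 Completeness

**Theorem 2.** *For a uID query and any target, the following are equivalent.*

*(a) The target is identifiable.*

*(b) For all finite domains of $\mathbf N$ and every realization, there are finitely many integer polynomials $a_k,b_k$ such that every $\mathcal M\in\mathbb M(\mathcal G)$ with these domains satisfies*
$$P^{\mathcal M}(\mathbf y\mid do(\mathbf x),\mathbf z)=\sum_k a_k(\mathbf p^{\mathcal M})\,b_k(\mathbf p^{\mathcal M})^+ .\tag{11}$$

*(c) The target is $do^+$-identifiable.*

Formula (11) needs no rank or genericity assumption, and it does not depend on the latent domains.

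A *pseudo-rational expression* is one built from variables and rational constants by addition, multiplication and $^+$. We need two lemmas about such expressions, both known in algebra. The first is the piecewise rationality of definable functions over $\mathbb C$ (see Marker, 2002, §3.2). The second belongs to the theory of meadows (see Bergstra et al., 2009).

**Lemma 3.** *Let $f:\mathbb C^n\to\mathbb C^s$ and $t:\mathbb C^n\to\mathbb C$ be polynomial maps with rational coefficients. If $f(\xi)=f(\xi')$ always implies $t(\xi)=t(\xi')$, then $t=\Phi\circ f$ on $\mathbb C^n$ for some pseudo-rational expression $\Phi$.*

**Lemma 4.** *(1) Every pseudo-rational expression equals, as a function, a finite sum $\sum_ka_kb_k^+$ with integer polynomials $a_k,b_k$. (2) If two pseudo-rational expressions agree at all complex arguments, the ring laws and PI transform one into the other.*

Lemma 3 is false over the reals, as $f(\xi)=\xi^5+\xi$ and $t(\xi)=\xi$ show. This is why we need Theorem 1.

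*Proof of Theorem 2.* Clearly (b) implies (a). All our rules are valid in strictly positive models, so (c) implies (a) by the last sentence of Theorem 1.

Assume (a) and fix domains for $\mathbf V$. For a target component $\mathbf T$, let $\xi$ list the entries of a weighting. Let $f(\xi)$ list the entries of $Q_i[\mathbf R]$ over all pieces, and let $t(\xi)$ be one entry of $Q_*[\mathbf T]$. These are integer polynomials. Theorem 1 supplies the hypothesis of Lemma 3, so
$$t(\xi)=\Phi(f(\xi))\qquad\text{for all complex }\xi.\tag{12}$$

*Proof of (c).* Identity (1) follows by do-inference. Apply marginalization and then the chain rule in topological order. The second rule of do-calculus turns the conditioning variables into actions, and the third reduces each factor to $\theta_V$. Equations (2)–(4) and the formulas of Lemma 1 then follow by arithmetic and $\sum_v\theta_V=1$.

Now rewrite the target as (4), and treat each entry of each $Q_*[\mathbf T]$ as follows.

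1. Expand it by (1) into $t(\theta)$.
2. Transform $t(\theta)$ into $\Phi(f(\theta))$, using (12) and Lemma 4(2).
3. Read (1) backwards to turn each entry of $f(\theta)$ into an entry of some $Q_i[\mathbf R]$.
4. Express $Q_i[\mathbf R]$ through input $i$ by Lemma 1.

The result involves only entries of the inputs.

*Proof of (b).* Equations (4) and (12) and Lemma 1 hold in every model of $\mathbb M(\mathcal G)$ with the chosen domains. So the final expression is correct in all these models, and Lemma 4(1) puts it in the form (11).

It remains to remove the dependence on latent domains, for which we follow Rosset et al. (2018). The vector of all interventional probabilities over $\mathbf N$ has a dimension $K$ that depends only on the domains of $\mathbf N$. It is linear in the distribution of each latent variable. By Carathéodory's theorem, these distributions can be replaced one at a time by distributions on at most $K+1$ points without changing the vector. The formula for latent domains of size $K+1$ therefore serves for all models. ∎

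On the three-parameter family of models that Kivva et al. (2026) use to prove incompleteness, such a formula reads $P(w,t)=\frac14(1+wt\,\alpha_1\alpha_2\,c^+)$ in their notation. They compute their effect by solving a possibly singular linear system and applying a linear functional to any solution. A procedure of that form always works.

**Corollary 1.** *Let a target be identifiable from a uID query. Fix the domains of $\mathbf N$ and a realization.*

1. *In each model of $\mathbb M(\mathcal G)$, the target lies in the field $\mathbb Q(\mathbf p)$. In particular, rational inputs give a rational effect.*
2. *There are a matrix $C$ and vectors $\mathbf d,\mathbf e$, with entries polynomial in $\mathbf p$, such that $C\mathbf w=\mathbf d$ is always solvable and the target equals $\mathbf e^{\top}\mathbf w$ for every solution $\mathbf w$.*

*Proof.* Part 1 follows from (11). For part 2, take $C=\mathrm{diag}(b_k^3)$, $d_k=b_k$ and $e_k=a_kb_k$. The system is solvable, and every solution has $e_kw_k=a_kb_k^+$. ∎

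### 4.2 Identifiable effects are continuous

Pseudo-inversion is discontinuous at zero. Nevertheless, the singularities of (11) are removable on the set of inputs that come from models.

**Theorem 3.** *Let a target be identifiable from a uID query. Fix the domains of $\mathbf N$ and a realization. There is $\gamma>0$ such that, for each $\eta>0$ and some constant $c_\eta$,*
$$\big|P^{\mathcal M}(\mathbf y\mid do(\mathbf x),\mathbf z)-P^{\mathcal M'}(\mathbf y\mid do(\mathbf x),\mathbf z)\big|\le c_\eta\,\|\mathbf p^{\mathcal M}-\mathbf p^{\mathcal M'}\|^\gamma$$
*for all models $\mathcal M,\mathcal M'$ in which $P(\mathbf z\mid do(\mathbf x))$ and all entries of $\mathbf p$ are at least $\eta$. The models need not satisfy $P(\mathbf n)>0$.*

*Proof.* As above, we may fix the latent domains. The set $\Theta$ of all systems of mechanisms, with zero entries allowed, is then a compact polytope. Let $f(\theta)$ list the entries of all pieces of all target components, and let $t(\theta)$ list the entries of the corresponding $Q_*[\mathbf T]$. By Theorem 1, $\|t(\theta)-t(\theta')\|$ vanishes on $\Theta\times\Theta$ wherever $\|f(\theta)-f(\theta')\|$ does.

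We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set and $G$ vanishes wherever $F$ does, then $|G|\le c|F|^\gamma$ for some $c,\gamma>0$. Thus
$$\|t(\theta)-t(\theta')\|\le c\,\|f(\theta)-f(\theta')\|^\gamma .$$

By Lemma 1, $f$ is a Lipschitz function of $\mathbf p$ when all entries of $\mathbf p$ lie in $[\eta,1]$. The denominator in (4) is at least $P(\mathbf z\mid do(\mathbf x))\geq\eta$, because the cancelled factors are at most one. So the target is a Lipschitz function of $t$, and the bound follows. ∎

For $\mathbf Z=\emptyset$, it follows that positivity is needed only for the distributions actually collected. The theorem also gives an estimator. With $n$ independent samples from each input regime, choose among the models it covers one whose inputs are nearest to the empirical frequencies. If the true model is covered, the target of the chosen model has error $O_P(n^{-\gamma/2})$.

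### 4.3 Conditional inputs can rule out every formula in radicals

Theorem 2 allows conditioning in the target but not in the inputs. We now show that this restriction is necessary.

$\mathbf{Prob}_n$: The graph has edges $X_j\to Y$ for $1\le j\le n$ and no latent variables. The inputs are $P(Y\mid do(X_1,\dots,X_n))$ and the case-control distributions $P(X_j\mid Y)$. The target is $P(y\mid do(x_1))$.

**Theorem 4.** *The target of $\mathbf{Prob}_n$ is identifiable. For every prime $n\ge5$, there is a strictly positive binary model whose inputs are all rational, while $P(Y=1\mid do(X_1=1))$ has degree $n$ over $\mathbb Q$ and is not expressible in radicals.*

*Proof.* **Identifiability.** We use the classical uniqueness property of matrix scaling (Sinkhorn, 1964), in its version for arrays. Take two positive models with equal inputs, and fix $y$. Let $\pi,\pi'$ be their distributions of $(X_1,\dots,X_n)$ given $Y=y$.

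The mechanism of $Y$ is the same in both models, so $\log(\pi/\pi')$ is a sum of functions of single variables. The one-variable marginals of $\pi$ and $\pi'$ agree. Hence
$$\sum_{x_1,\dots,x_n}(\pi-\pi')\log(\pi/\pi')=0.$$
Every term is nonnegative, so $\pi=\pi'$. Since $P(x_1,\dots,x_n)$ is proportional to $\pi/P(y\mid x_1,\dots,x_n)$, the models coincide.

**The model.** Take rationals $0<a<c<b<1$ and put
$$F(r)=\sum_{k=0}^n\binom nk\frac{(k-a)(k-b)}{k-c}\,r^k .$$
The constant coefficient is negative and the others are positive, so $F$ has a positive root $r$. Let the $X_j$ be independent Bernoulli variables with mean $q=r/(1+r)$. With $K=\sum_jX_j$, let $Y$ depend on its parents through
$$P(Y=1\mid K=k)=\frac{(c-a)(k-b)}{(b-a)(k-c)},\qquad P(Y=0\mid K=k)=\frac{(b-c)(k-a)}{(b-a)(k-c)}.$$
These numbers are positive and rational, and they sum to one.

Both $E[(K-a)\mathbf 1_{Y=1}]$ and $E[(K-b)\mathbf 1_{Y=0}]$ are multiples of $F(r)$, so both vanish. By symmetry,
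$$P(X_j=1\mid Y=1)=a/n,\qquad P(X_j=1\mid Y=0)=b/n.$$
Thus all inputs are rational. From $nq=aP(Y=1)+bP(Y=0)$ we obtain
$$P(Y=1\mid do(X_1=1))=P(Y=1\mid X_1=1)=\frac{a\,(b-nq)}{(b-a)\,nq}.$$
This number generates the field $\mathbb Q(q)=\mathbb Q(r)$.

**The Galois group.** Take distinct primes $\ell,\ell'>n+1$, and require
$$a\equiv b\equiv-1\pmod{\ell\ell'},\qquad c\equiv\ell\pmod{\ell^2},\qquad c\equiv2+\ell'\pmod{\ell'^2}.$$
To arrange this with $0<a<c<b<1$, use a large common denominator coprime to $\ell\ell'$ and apply the Chinese remainder theorem to the numerators.

At $\ell$, the constant coefficient of $F$ has valuation $-1$ and all others have valuation $0$. The Newton polygon is a single segment of slope $1/n$, so $F$ is irreducible.

At $\ell'$, the coefficient of $r^2$ has valuation $-1$ and all others have valuation $0$. The Newton polygon has a segment of slope $1/(n-2)$. So $n-2$ divides a ramification index of the splitting field, and hence divides the order of the Galois group.

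By a theorem of Galois, a solvable transitive group of prime degree $n$ has order dividing $n(n-1)$. But $n-2>1$ is coprime to $n(n-1)$. The Galois group is therefore not solvable, and $r$ is not expressible in radicals. ∎

**Corollary 2.** *Fix $\delta$. For queries with conditional inputs, no calculus is complete if its formulas use only rational constants and operations whose output has degree at most $\delta$ over the field generated by their arguments.*

*Proof.* On rational inputs, such a formula takes its value in a tower of extensions of degree at most $\delta$. This value cannot have prime degree $n>\delta$. Apply Theorem 4. ∎

## 5 Conclusion

For marginal observational and interventional inputs, do-calculus becomes complete once a single total form of division is added. Identifiable effects are continuous and piecewise rational, and they never require roots or inequality tests. The reason is that positive models on large domains can reproduce every ambiguity of the underlying complex equations. With conditional inputs this fails, and effects of arbitrarily large algebraic degree occur.

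Our results concern finite domains. The formulas depend on the domain sizes, and we give no bound on their length. The criterion of Theorem 1 ranges over all domain sizes, so it is not a decision procedure.

## A Appendix

### A.1 Proofs of Sections 2 and 3

**Proof of Lemma 1.** If $\mathbf S'$ is ancestral, sum out $\mathbf S\setminus\mathbf S'$ in reverse topological order. This gives
$$Q_{\mathbf H}[\mathbf S']=\sum_{\mathbf v_{(\mathbf S\setminus\mathbf S')\setminus\mathbf H}}Q_{\mathbf H}[\mathbf S].$$

Now let $\mathbf S'$ be an $\mathbf H$-component. Order $\mathbf S$ topologically as $V_1,V_2,\dots$, and put $\mathbf S^{(j)}=\{V_1,\dots,V_j\}$. Each $Q_{\mathbf H}[\mathbf S^{(j)}]$ is positive and is given by the first case. By (2), it equals $Q_{\mathbf H}[\mathbf S^{(j)}\cap\mathbf S']\,Q_{\mathbf H}[\mathbf S^{(j)}\setminus\mathbf S']$. Therefore
$$\prod_{j:\,V_j\in\mathbf S'}\frac{Q_{\mathbf H}[\mathbf S^{(j)}]}{Q_{\mathbf H}[\mathbf S^{(j-1)}]}=\prod_{j:\,V_j\in\mathbf S'}\frac{Q_{\mathbf H}[\mathbf S^{(j)}\cap\mathbf S']}{Q_{\mathbf H}[\mathbf S^{(j-1)}\cap\mathbf S']}=Q_{\mathbf H}[\mathbf S'].$$
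Variables that occur only on the left may be fixed arbitrarily. ∎

**Proof of Lemma 2.** Let $\mathbf S\supsetneq\mathbf R$ be the final set in Algorithm 1, and put $\mathbf W=\mathbf S\setminus\mathbf R$. The set $\mathbf S$ avoids $\mathbf B_i$ and has a single $\mathbf H_i$-component. Every vertex of $\mathbf W$ has a child in $\mathbf S$, since it is an ancestor of $\mathbf R$ in $\mathcal G[\mathbf S]$.

By connectivity, some edge $e_0$ with tail in $\mathbf H_i$ joins $\mathbf R$ and $\mathbf W$. By (6), its tail $V_0$ lies in $\mathbf R$. Its head lies outside $\mathbf T$, since otherwise it would belong to the cell $\mathbf R$.

*The coordinates.* Each edge $e$ of $\mathcal G[\mathbf S]$ with an endpoint in $\mathbf W$ carries a sign $s_e\in\{\pm1\}$, which is a coordinate of its tail. Let $\pi_V$ be the product of the signs on the edges incident with $V$, and put $\pi_{\mathbf K}=\prod_{V\in\mathbf K}\pi_V$. Then $\pi_{\mathbf K}$ is the product of the signs on edges with exactly one endpoint in $\mathbf K$. In particular, $\pi_{\mathbf R}=\pi_{\mathbf W}$.

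Each vertex of $\mathbf R\cap\mathbf H_i$ also has a *switch* coordinate in $\{0,1\}$. A vertex of $\mathbf R$ *sees* its own switch, if it has one, and the switches of its parents. The cell $\mathbf R$ contains $V_0$ and is connected by edges with tail in $\mathbf H_i$. So every vertex of $\mathbf R$ sees at least one switch.

*The functions.* Let $u_V$ be the reciprocal of the size of the domain of $V$. Put
$$\beta_V=u_V\big(1+\tfrac12\pi_V\big)\ \text{ for }V\in\mathbf W,\qquad\beta_V=u_V\ \text{ otherwise.}$$
These are strictly positive mechanisms, because a signed edge leaves each vertex of $\mathbf W$.

For $V\in\mathbf T\setminus\mathbf R$ put $g_V=\beta_V$. For $V\in\mathbf R$ put
$$g_V=\begin{cases}1&\text{if all switches seen by }V\text{ are }0,\\ \kappa_V\pi_V&\text{if all switches seen by }V\text{ are }1,\\ 0&\text{otherwise,}\end{cases}$$
where $\kappa_{V_0}=-2^{|\mathbf W|}$ and $\kappa_V=1$ for $V\neq V_0$.

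By connectivity, $\prod_{V\in\mathbf R}g_V$ vanishes unless all switches agree. Hence
$$\sum_{\text{switches}}\ \prod_{V\in\mathbf R}g_V=1-2^{|\mathbf W|}\pi_{\mathbf W}.\tag{13}$$
No function at a vertex outside $\mathbf R$ depends on the switches. By (5), the switches are summed over in both $\Gamma_i$ and $\Gamma_*$.

*Statement 1.* Let $E$ denote averaging over the signs whose tails lie in $\mathbf H_i$. Since $\mathbf S$ has a single $\mathbf H_i$-component, every nonempty $\mathbf K\subseteq\mathbf W$ is joined to $\mathbf S\setminus\mathbf K$ by an edge with tail in $\mathbf H_i$. That edge carries a sign, so $E\pi_{\mathbf K}=0$.

By (13), $\Gamma_i(\sigma)$ is a constant multiple of
$$E\Big[\big(1-2^{|\mathbf W|}\pi_{\mathbf W}\big)\prod_{V\in\mathbf W}\big(1+\tfrac12\pi_V\big)\Big]=\sum_{\mathbf K\subseteq\mathbf W}2^{-|\mathbf K|}\Big(E\pi_{\mathbf K}-2^{|\mathbf W|}E\pi_{\mathbf W\setminus\mathbf K}\Big).$$
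The term $\mathbf K=\emptyset$ equals $1$, the term $\mathbf K=\mathbf W$ equals $-1$, and all other terms vanish.

*Statement 2.* By (13), $\Gamma_*(\sigma)$ is the sum of
$$\big(1-2^{|\mathbf W|}\pi_{\mathbf W}\big)\prod_{V\in\mathbf T\setminus\mathbf R}\beta_V$$
over the signs whose tails lie in $\mathbf T\cap\mathbf H_*$. The sign $s_{e_0}$ is among these, by (5). It occurs once in $\pi_{\mathbf W}$. It does not occur in the product of the $\beta_V$, because neither endpoint of $e_0$ lies in $\mathbf T\setminus\mathbf R$. So the part containing $\pi_{\mathbf W}$ sums to zero, and what remains is a sum of positive numbers. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 3.** Every field automorphism $\tau$ of $\mathbb C$ commutes with $f$ and $t$. The hypothesis therefore gives
$$\tau(f(\xi))=f(\xi')\quad\Longrightarrow\quad\tau(t(\xi))=t(\xi').\tag{14}$$
Taking $\xi'=\xi$ shows that $t(\xi)$ is fixed by every automorphism that fixes $\mathbb Q(f(\xi))$. Hence $t(\xi)\in\mathbb Q(f(\xi))$.

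Let $E\subseteq\mathbb C^n$ be a nonempty zero set of rational polynomials. We claim that there are integer polynomials $a,b$ such that $b(f)\,t=a(f)$ on $E$ and $b(f)$ is not identically zero on $E$.

Choose generic points $\xi_1,\dots,\xi_r$ of the $\mathbb Q$-irreducible components of $E$. Let $I_j$ be the prime ideal of rational polynomials that vanish at $f(\xi_j)$. Number the points so that $I_1$ is minimal among these ideals. Write $t(\xi_1)=a(f(\xi_1))/b(f(\xi_1))$ with $b\notin I_1$.

- If $I_j=I_1$, some automorphism of $\mathbb C$ sends $f(\xi_1)$ to $f(\xi_j)$. By (14), the equation $b(f)\,t=a(f)$ holds at $\xi_j$.
- If $I_j\ne I_1$, minimality provides a polynomial in $I_j\setminus I_1$. Multiply both $a$ and $b$ by it. The equation then holds at $\xi_j$, and still $b\notin I_1$.

The equation now holds at every generic point, and hence on $E$. Clearing denominators proves the claim.

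Start with $E_1=\mathbb C^n$. Apply the claim to $E_k$ to obtain $a_k,b_k$, and put $E_{k+1}=E_k\cap\{b_k(f)=0\}$. These sets strictly decrease, so by Hilbert's basis theorem the process ends with the empty set. At each point, $t=a_k(f)/b_k(f)$ for the first $k$ with $b_k(f)\neq0$. We may therefore take
$$\Phi=\sum_ka_kb_k^+\prod_{j<k}\big(1-b_jb_j^+\big).\qquad∎$$

**Proof of Lemma 4.** (1) Functions of the form $\sum_ka_kb_k^+$ include the variables and the rational constants. They are closed under sums. They are closed under products because $(bb')^+=b^+b'^+$. They are closed under pseudo-inversion because
$$\Big(\sum_ka_kb_k^+\Big)^+=\sum_J\ \prod_{k\notin J}\big(1-b_kb_k^+\big)\cdot\prod_{k\in J}b_k\cdot\Big(\sum_{k\in J}a_k\prod_{j\in J\setminus\{k\}}b_j\Big)^+ .$$
Here $J$ ranges over all sets of indices, and at any point only $J=\{k:b_k\ne0\}$ can contribute.

(2) Let $A$ be the set of pseudo-rational expressions in the given variables, modulo the equalities derivable from the ring laws and PI. It is a countable commutative $\mathbb Q$-algebra. It has no nonzero nilpotent elements, because $a^2=0$ implies $a=a^2a^+=0$.

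Suppose the difference of the two expressions is nonzero in $A$. Then it lies outside some prime ideal $I$. If $a\notin I$, the identity $a(a^+a-1)=0$ shows that $a^+$ is the inverse of $a$ modulo $I$. If $a\in I$, then $a^+=a^+aa^+\in I$. So $A/I$ is a countable field of characteristic zero in which $^+$ has its intended meaning.

Embed this field in $\mathbb C$. The images of the variables form a complex point at which the two expressions differ, which contradicts the hypothesis. ∎
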